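# Minimax Confidence Intervals for Transfer Learning in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short a confidence interval for a coefficient of a sparse linear model can be when samples from related regression models are available. The minimax length is found up to constants, as a function of the sample sizes, the sparsity, the size of the contrasts and the covariate shift. No sparsity of the precision matrix is assumed. With $n_0$ target and $N$ informative auxiliary observations from a common design, intervals of length $n_0^{-1/2}$ exist for sparsity up to $N/(\sqrt{n_0}\log p)$, whereas ordinary debiasing reaches $\sqrt N/\log p$. A covariate shift of constant size, which is harmless for estimation, takes this gain away. We also find the minimax length when the informative samples are unknown and need not form a majority. It can be polynomially larger than the oracle length, even with two auxiliary studies. The optimal intervals are computable in polynomial time. The results extend to $\ell_q$-sparse contrasts and, up to logarithmic factors, to every linear functional.

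## 1 Introduction

A study with few observations and many covariates can often borrow from larger studies of related populations. Li, Cai and Li (2022) developed the minimax theory of such borrowing for estimation in sparse linear regression. They showed that the gain survives moderately heterogeneous designs, and that aggregation can adapt to an unknown set of useful studies.

A scientific conclusion usually requires a confidence interval as well. Li, Cai and Li ended by asking how far auxiliary samples relax the sample size conditions for inference, and what a minimax optimal interval would be. We answer both questions. Covariate shift and ignorance of the useful studies turn out to matter much more for inference than for estimation.

### 1.1 Confidence Intervals in Transfer Learning

We observe independent studies $k=0,\dots,K$. Study $k$ consists of $n_k$ i.i.d. copies of $(x^{(k)},y^{(k)})\in\mathbb R^{p+1}$, and study $0$ is the target. Let $\mathcal A\subseteq\{1,\dots,K\}$ be the informative set. The distributions of the other auxiliary studies are arbitrary. Fix a constant $M\ge2$.

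**Condition 1.** For $k\in\mathcal A\cup\{0\}$, the vector $(x^{(k)},y^{(k)})$ is centered Gaussian, and its covariance matrix has eigenvalues in $[1/M,M]$.

Thus $y^{(k)}=(x^{(k)})^\top w^{(k)}+\epsilon^{(k)}$, with unknown noise level and unknown design covariance $\Sigma^{(k)}$. Write $\beta=w^{(0)}$, and call $\delta^{(k)}=\beta-w^{(k)}$ the contrast. Put $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $\bar\Sigma=\sum_{k\in\mathcal A}(n_k/n_{\mathcal A})\Sigma^{(k)}$. The parameter space $\Theta_{\mathcal A}$ consists of the laws satisfying Condition 1 and
$$
\|\beta\|_0\le s,\quad \max_{k\in\mathcal A}\|\delta^{(k)}\|_1\le h,\quad \|\Sigma^{(0)}-\bar\Sigma\|_2\le\eta,\quad \max_{k\in\mathcal A}\|\bar\Sigma^{-1}\Sigma^{(k)}\|_{1\to1}\le M. \tag{1}
$$
Here $h\in[0,\infty]$ and $\eta\in[0,M]$. A common design has $\eta=0$, while $\eta=M$ leaves the shift unrestricted. The last constraint plays the role of a bounded $C_\Sigma$ in Li, Cai and Li (2022). It holds automatically if the informative studies share a covariance among themselves.

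Fix $\alpha\in(0,1/2)$. An interval for $\xi^\top\beta$ is *honest* over $\Theta$ if its coverage is at least $1-\alpha$ throughout $\Theta$. The minimax length is
$$
\mathcal L(\Theta,\xi)=\inf_{\mathrm{CI}\text{ honest over }\Theta}\ \sup_{P\in\Theta}\mathbb E_P|\mathrm{CI}|.
$$
When $\mathcal A$ is known we set $N=n_{\mathcal A}$. Otherwise $N$ is a known lower bound for $n_{\mathcal A}$.

**Condition 2.** $N\ge n_0$, $s\log p\le N$, $K\le p$, and $\min_k n_k\ge\log^2p$.

The sparsity $s$ may greatly exceed $n_0$. Our rates are expressed through
$$
\lambda_0=\sqrt{\frac{\log p}{n_0}},\quad \lambda=\sqrt{\frac{\log p}{N}},\quad \bar h=h\wedge s\lambda_0\wedge\sqrt s,\quad r_1=\sqrt s\,\lambda,\quad r_2=\sqrt{\bar h\lambda_0}\wedge1 .
$$
The quantities $r_1$ and $r_2$ bound the $\ell_2$ errors for the shared coefficients and for the contrast. Define
$$
B=r_1^2+\bar h\lambda+r_1(\eta\wedge\sqrt s\,\lambda_0)+r_2(\eta\wedge r_2), \tag{2}
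$$
$$
\psi_A=N^{-1/2}+r_1^2,\qquad \psi_T=n_0^{-1/2}+B .
$$

### 1.2 Our Contributions

When $\mathcal A$ is known, we prove that the minimax length for one coefficient is
$$
\mathcal L(\Theta_{\mathcal A},e_j)\asymp\psi_A+(h\wedge\psi_T). \tag{3}
$$
Suppose $h\gg n_0^{-1/2}$, so that the contrast cannot be ignored. Then (3) gives the following necessary and sufficient conditions for length $O(n_0^{-1/2})$. The first row is due to Cai and Guo (2017).

| Available data | Sparsity | Contrast |
|---|---|---|
| Target only | $s\log p\lesssim\sqrt{n_0}$ | not applicable |
| Auxiliary samples, $\eta\asymp1$ | $s\log p\lesssim\sqrt N\vee(N/n_0)$ | $\bar h\sqrt{\log p}\lesssim1$ |
| Auxiliary samples, $\eta=0$ | $s\log p\lesssim N/\sqrt{n_0}$ | $\bar h\sqrt{\log p}\lesssim\sqrt{N/n_0}$ |

For $N=n_0^2$, the three sparsity thresholds are $n_0^{1/2}$, $n_0$ and $n_0^{3/2}$.

When $\mathcal A$ is unknown and may be either of two disjoint sets, the minimax length becomes $\psi_T$, under a mild condition stated in Section 3. The effect of not knowing $\mathcal A$ is therefore to remove the cap $h$ from (3). Our procedure needs no separation between informative and non-informative studies.

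The upper bounds come from transferring the debiasing direction as well as the coefficients. A column of a dense precision matrix cannot be estimated consistently when $p\gg N$. We show that one can still learn a bounded vector $u$ with $\|e_j-\Sigma u\|_\infty\lesssim\lambda$ for the *population* covariance $\Sigma$. Such a vector remains valid on a new sample and can be fine-tuned there.

### 1.3 Related Literature

Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The last of these avoids a sparse precision matrix by balancing the sample covariance of the data being debiased. Cai and Guo (2017) found the minimax length for a single sample. Our confounding prior is a multi-study version of theirs and of that of Ren et al. (2015). Xie and Huang (2026) study general loadings $\xi$ for a single sample.

Tian and Feng (2023) and Li et al. (2024) construct asymptotically valid intervals in high-dimensional transfer learning under sufficient conditions. A direction balanced on the target design alone gives the bias bound $\lambda_0\|\hat\beta-\beta\|_1$. With $\ell_1$ error $s\lambda+h$, this is negligible only if $s\log p\ll\sqrt N$ and $h\sqrt{\log p}\ll1$.

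Chen et al. (2025) and Meng and Li (2026) give lower bounds for honest inference from biased sources. These account for the parametric part $N^{-1/2}+h\wedge n_0^{-1/2}$ of (3), but contain no term involving $s$, $p$ or $\eta$. Guo et al. (2023) handle unknown informative sites under a majority rule. Chakraborty and Maity (2026) study the cost of adaptation for estimation.

We also use three established devices. The balancing algorithm rests on approachability and exponential weights (Blackwell, 1956; Freund and Schapire, 1999). The comparison of candidates follows the idea of Scheffé tests (Devroye and Lugosi, 2001). The Fourier priors in Appendix C are of the type used by Cai and Jin (2010) and Kotekal and Gao (2025).

### 1.4 Organization and Notation

Section 2 treats a known informative set and Section 3 an unknown one. Section 4 covers general linear functionals and $\ell_q$-sparse contrasts. Proofs are in the Appendix.

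Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M$ and $\alpha$, and on $q$ in Section 4.2. All results are for $p$ larger than such a constant. The phrase "with high probability" (w.h.p.) means with probability at least $1-p^{-C}$, where the exponent can be made as large as needed by enlarging the other constants. We write $\gamma_n=\sqrt{\log p/n}$, denote the Euclidean unit ball by $\mathbb B$, and use the convention $0/0=0$.

## 2 Inference with Known Informative Auxiliary Samples

### 2.1 Oracle Trans-Balance Algorithm

Let $\xi$ be a unit vector. Given $\hat\beta$ and a direction $u$, a sample of size $n$ yields the estimator
$$
\xi^\top\hat\beta+\frac1n\sum_{i=1}^n u^\top x_i\,(y_i-x_i^\top\hat\beta). \tag{4}
$$
On fresh target data its bias is $-\langle\xi-\Sigma^{(0)}u,\ \beta-\hat\beta\rangle$. We therefore want the imbalance $\xi-\Sigma^{(0)}u$ to be small.

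For a finite symmetric set $\mathcal D$ of unit vectors, let $\|f\|_{\mathcal D}=\max_{a\in\mathcal D}a^\top f$. The set $\mathcal D_0=\{\pm e_1,\dots,\pm e_p\}$ gives the supremum norm.

> **Algorithm 1: $\mathrm{Balance}(u_0,\varrho,\mathcal D)$**
>
> **Input:** covariates $x_1,\dots,x_n$.
>
> For $i=1,\dots,n$, form the probability weights $\pi_i(a)\propto\exp\{\gamma_n\sum_{l<i}z_l(a)\}$ on $\mathcal D$, and set
> $$v_i=\sum_{a\in\mathcal D}\pi_i(a)\,a,\qquad u_i=u_0+\varrho\frac{v_i}{\|v_i\|_2},\qquad z_i(a)=a^\top(\xi-x_ix_i^\top u_i).$$
>
> **Output:** $\bar u=n^{-1}\sum_i u_i$.

The vector $v_i$ points toward the current imbalance. Moving along it reduces that imbalance for every positive definite $\Sigma$, so $\Sigma$ never has to be estimated.

Call a sample *regular* if it consists of $n\gtrsim\log^2p$ i.i.d. copies of a vector $(x,y)$ with bounded sub-Gaussian norm, and $\Sigma=\mathbb E xx^\top$ has eigenvalues in $[1/M,M]$.

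**Lemma 1 (Population balance).** *Run Algorithm 1 on a regular sample, with $|\mathcal D|\le p^C$ and $\|u_0\|_2+\varrho\le C$. Suppose that $\xi-\Sigma u_0=f'+f''$, where $\|f'\|_{\mathcal D}\le\tau$ and $\|f''\|_2\le\varrho/M$. Then $\|\bar u-u_0\|_2\le\varrho$, and w.h.p.*
$$\|\xi-\Sigma\bar u\|_{\mathcal D}\le\tau+C'\gamma_n .$$

For the coefficients we use a Lasso restricted to a ball. With $\hat\Sigma=X^\top X/n$, $\hat g=X^\top y/n$ and a large constant $C_0$, let
$$
\mathrm{Lasso}(b_0,R)\in\arg\min_{\|b\|_2\le R}\Big\{\tfrac12b^\top\hat\Sigma b-b^\top\hat g+C_0\gamma_n\|b-b_0\|_1\Big\}.
$$

Split every study into five folds of equal size. To form the $l$-th *pooled sample* of a set $G$ of studies, draw $\lfloor N/12\rfloor$ independent labels $k\in G$ with probabilities $n_k/n_G$. For each label take the next unused row from fold $l$ of study $k$, or a zero row if that fold is exhausted.

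> **Algorithm 2: Oracle Trans-Balance**
>
> **Step 1.** Compute $\hat w=\mathrm{Lasso}(0,M)$ on pooled sample 1 of $\mathcal A$. On target fold 1, compute
> $$\hat\beta=\begin{cases}\mathrm{Lasso}(\hat w,3M)&\text{if } h<s\lambda_0\wedge\sqrt s,\\ \mathrm{Lasso}(0,M)&\text{if } s\lambda_0\le h\wedge\sqrt s,\\ 0&\text{otherwise.}\end{cases}$$
>
> **Step 2.** Compute $\tilde u=\mathrm{Balance}(0,M,\mathcal D_0)$ on pooled sample 2. Then compute $\hat u=\mathrm{Balance}(\tilde u,M^2\eta,\mathcal D_0)$ on target fold 2.
>
> **Step 3.** Let $\hat\theta_T$ be (4) with $(\hat\beta,\hat u)$ on target fold 3. Let $\hat\theta_A$ be (4) with $(\hat w,\tilde u)$ on pooled sample 3.
>
> **Output:** $\hat\theta_A\pm C(\psi_A+h)$ if $\psi_A+h\le\psi_T$, and $\hat\theta_T\pm C\psi_T$ otherwise.

Step 1 is essentially the Oracle Trans-Lasso of Li, Cai and Li (2022). Step 2 applies the same scheme of pretraining and fine-tuning to the direction.

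### 2.2 Theoretical Properties of Oracle Trans-Balance

**Theorem 1 (Coverage and length).** *Assume Condition 2 and let $\xi=e_j$. For a large enough constant $C$, the interval of Algorithm 2 is honest over $\Theta_{\mathcal A}$. Its length is at most a constant multiple of $\psi_A+(h\wedge\psi_T)$.*

**Remark 1.** Theorem 1 uses Gaussianity only through sub-Gaussian tails. If $B=o(n_0^{-1/2})$, the Wald interval centered at $\hat\theta_T$, with the sample variance of the summands in (4), has asymptotically exact coverage.

Let $P_\circ$ be the law under which every observation in every study is $N(0,I_{p+1})$.

**Theorem 2 (Minimax lower bound).** *Assume Condition 2 and $2\le s\le p^{1/3}$. Every interval for $\beta_j$ that is honest over $\Theta_{\mathcal A}$ satisfies*
$$\mathbb E_{P_\circ}|\mathrm{CI}|\gtrsim\psi_A+(h\wedge\psi_T).$$

Theorems 1 and 2 give (3). The lower bound holds at a point where all studies are identical and $\beta=0$. Hence an honest interval cannot adapt to smaller values of $s$, $h$ or $\eta$.

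To interpret (2), consider $t$ weak confounders whose locations cannot be detected. Their joint correlation with $x_j$ in the target can be as large as $\min\{1,\sqrt t\lambda_0,\sqrt t\lambda+\eta\}$. The resulting bias is this correlation times the norm of their coefficients. The norm can be $r_1$ for confounders shared by all studies, and $r_2$ for confounders in the contrast. These two products make up $B$.

The case $h=\infty$, $\eta=0$ is semi-supervised inference. For $s\log p\le n_0$ the minimax length is then $n_0^{-1/2}+s\log p/\sqrt{n_0N}$.

## 3 Unknown Set of Informative Auxiliary Samples

Suppose now that $\mathcal A$ is only known to belong to a family $\mathcal G$, with $|\mathcal G|\le p^M$ and $n_G\ge N$ for all $G\in\mathcal G$. For example, $\mathcal G$ may list the individual studies. If $K\le M\log_2p$, it may contain every subset with at least $N$ observations. The parameter space is $\Theta_{\mathcal G}=\bigcup_{G\in\mathcal G}\Theta_G$.

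### 3.1 The Trans-Balance Algorithm

Selecting a candidate by prediction error is not enough, for two reasons. First, the selected estimator may have a large $\ell_1$ error. We deal with this by also balancing along the differences between candidates.

Second, the target sample cannot verify balance at level $\lambda$, because its own resolution is $\lambda_0$. However, a harmful imbalance has a large Euclidean norm, and the informative studies can locate its direction. We let every candidate propose such a direction against every other candidate. The target sample only has to check the proposals.

> **Algorithm 3: Trans-Balance**
>
> **Step 1.** For each $G\in\mathcal G$, compute $\hat\beta_G$ by Step 1 of Algorithm 2. Let $\hat\beta$ be the candidate with the least squared error on target fold 2. Form $\mathcal D$ by adding to $\mathcal D_0$ the nonzero vectors $\pm(\hat\beta_G-\hat\beta)/\|\hat\beta_G-\hat\beta\|_2$.
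>
> **Step 2.** Compute $u_G=\mathrm{Balance}(0,M,\mathcal D)$ on pooled sample 2 of $G$. For a large constant $C_1$, put
> $$\mathcal P=\{f:\|f\|_{\mathcal D}\le C_1\lambda\},\qquad \sigma(a)=\max_{f\in\mathcal P}a^\top f,\qquad \nu=M\eta+C_1\lambda_0 .$$
>
> **Step 3.** Let $\hat\Sigma^{G'}$ be the Gram matrix of pooled sample 3 of $G'$, and $\hat f_{GG'}=\xi-\hat\Sigma^{G'}u_G$. Let $a_{GG'}$ be the normalized residual of the Euclidean projection of $\hat f_{GG'}$ onto $2\mathcal P$. With $\hat\Sigma^{(0)}$ from target fold 3, say that $G$ *passes* if
> $$a_{GG'}^\top(\xi-\hat\Sigma^{(0)}u_G)\le\sigma(a_{GG'})+\nu\quad\text{for all }G'\in\mathcal G.$$
> Choose a passing $\hat G$, or any candidate if none passes.
>
> **Step 4.** Compute $\hat u=\mathrm{Balance}(u_{\hat G},3M\nu,\mathcal D)$ on target fold 4. Let $\hat\theta$ be (4) with $(\hat\beta,\hat u)$ on target fold 5.
>
> **Output:** $\hat\theta\pm C(\psi_T+\lambda_0r_2)$.

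The algorithm solves polynomially many convex programs. It does not try to identify $\mathcal A$.

### 3.2 Theoretical Properties of Trans-Balance

**Theorem 3 (Coverage of Trans-Balance).** *Assume Condition 2. For every unit vector $\xi$ and a large enough constant $C$, the interval of Algorithm 3 is honest over $\Theta_{\mathcal G}$.*

We have $\lambda_0r_2\lesssim\psi_T$ whenever
$$\bar h\lambda_0\le1/\log p\quad\text{or}\quad\eta\ge\lambda_0. \tag{5}$$
The first alternative only asks that the contrast be estimable at a logarithmic rate. Without (5), $\lambda_0r_2$ is still at most $\sqrt{\log p}\,\psi_T$.

The lower bound concerns families for which no majority is guaranteed.

**Condition 3.** $\mathcal G$ contains disjoint sets $G,G'$ with $n_G\vee n_{G'}\le2N$.

**Theorem 4 (Minimax lower bound for unknown $\mathcal A$).** *Assume Conditions 2 and 3, and $2\le s\le p^{1/3}$. Then $\mathcal L(\Theta_{\mathcal G},e_j)\gtrsim\psi_T$. If (5) also holds, then $\mathcal L(\Theta_{\mathcal G},e_j)\asymp\psi_T$.*

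As an example, take two auxiliary studies of size $N=n_0^{3/2}$, with $s\log p\asymp n_0$, $h=0$ and $\eta=1$. If we know which study is informative, the minimax length is $n_0^{-1/2}$. If we do not, it is $n_0^{-1/4}$, which is the order of the $\ell_2$ error for the entire vector $\beta$. With $\eta=0$, the length $n_0^{-1/2}$ is attained in both situations. The loss thus comes from covariate shift and an unknown informative set acting together.

## 4 Extensions to General Linear Functionals and $\ell_q$-sparse Contrasts

### 4.1 General Linear Functionals

For $\xi\in\mathbb R^p$ define
$$J_\xi(a,b)=\max\{\xi^\top d:\ \|d\|_1\le a,\ \|d\|_2\le b\},$$
$$\Psi(\xi)=J_\xi(s\lambda,\psi_A)+J_\xi(\bar h,\psi_T),\qquad \Psi'(\xi)=J_\xi\big(s\lambda+\bar h+\sqrt s\,\psi_T,\ \psi_T\big).$$

**Theorem 5 (All loadings).** *Assume Condition 2, $2\le s\le p^{1/3}$ and $\bar h\lambda_0\le1$. For every $\xi\in\mathbb R^p$,*
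$$\Psi(\xi)/\log p\ \lesssim\ \mathcal L(\Theta_{\mathcal A},\xi)\ \lesssim\ \Psi(\xi).$$
*For an unknown informative set, under Condition 3,*
$$\Psi'(\xi)/\log p\ \lesssim\ \mathcal L(\Theta_{\mathcal G},\xi)\ \lesssim\ \sqrt{\log p}\ \Psi'(\xi).$$

Consider the mean response of a new individual with $\xi\in\{\pm1\}^p$. Then $\Psi\asymp s\lambda+\bar h$ and $\Psi'\asymp s\lambda+\bar h+\sqrt s\,\psi_T$. For $h=0$, the oracle length tends to zero as $N$ grows. With $\mathcal A$ unknown, the length stays above $\sqrt{s/n_0}$, up to a logarithmic factor, however large $N$ is.

### 4.2 $\ell_q$-sparse Contrasts

For $q\in[0,1)$, define $\Theta^q_{\mathcal A}$ by using $\|\delta^{(k)}\|_q\le h$ in (1) and requiring the informative studies to share one design covariance. The target covariance may still differ from it by $\eta$.

For $q>0$ put $h_q=h^q\lambda_0^{1-q}$. For $q=0$, let $h\ge1$ be an integer and put $h_0=h\lambda_0$. Let $\psi_{T,q}$ be $\psi_T$ with $h_q$ in place of $h$.

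**Theorem 6 (Minimax length for $q<1$).** *Assume Condition 2, $2\le s\le p^{1/3}$, $h_q\lambda_0\le1$, and $n_k\ge n_0$ for $k\in\mathcal A$. Then*
$$\mathcal L(\Theta^q_{\mathcal A},e_j)\asymp\psi_A+(h\wedge\psi_{T,q})\quad\text{for }0<q<1,\qquad \mathcal L(\Theta^0_{\mathcal A},e_j)\asymp\psi_{T,0}.$$

## 5 Discussion

Auxiliary studies help inference by reducing uncertainty about both the coefficients and the design. The unavoidable bias is a product of the two uncertainties. Estimation depends only on the first, so a shift that leaves the estimation rate unchanged can lengthen an interval polynomially.

Several questions remain open. The bounds for general loadings match only up to logarithms. We have not treated unrestricted heterogeneity among the informative studies, families $\mathcal G$ of superpolynomial size, or the further gain from a guaranteed majority. The procedures use sample splitting and conservative constants, and we have not studied their numerical performance.

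## Appendix A. Proofs in Section 2

### A.1 Preliminaries

A pooled sample requests a binomial number of rows from study $k$, with mean at most $n_k/12$. By Chernoff's bound, the fold is exhausted with probability at most $e^{-n_k/36}$. By Condition 2, we may therefore treat the pooled samples of $\mathcal A$ as independent regular samples from the mixture of the informative studies.

This mixture has design covariance $\bar\Sigma$. Its regression vector $w^{\mathcal A}=\bar\Sigma^{-1}\mathbb E[xy]$ satisfies
$$\beta-w^{\mathcal A}=\sum_{k\in\mathcal A}\frac{n_k}{n_{\mathcal A}}\bar\Sigma^{-1}\Sigma^{(k)}\delta^{(k)},\qquad\text{so}\qquad\|\beta-w^{\mathcal A}\|_1\le Mh .$$
Since $\mathbb Ey^2\le M$, the vectors $\beta$, $w^{\mathcal A}$ and $w^{(k)}$, $k\in\mathcal A$, have $\ell_2$ norm at most $M$.

For a regular sample $Z_i=(x_i,y_i)$ and any $p^C$ fixed pairs $(a,b)$, Bernstein's inequality gives, w.h.p.,
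$$\Big|\frac1n\sum_i(a^\top Z_i)(b^\top Z_i)-\mathbb E(a^\top Z)(b^\top Z)\Big|\lesssim\gamma_n\|a\|_2\|b\|_2. \tag{6}$$

We also need that, for a constant $R$, w.h.p.
$$v^\top\hat\Sigma v\ge\frac{\|v\|_2^2}{2M}-C\gamma_n\|v\|_1\quad\text{whenever }\|v\|_2\le2R. \tag{7}$$
To see this, take $m=\lfloor cn/\log p\rfloor$. By Bernstein's inequality and a net, all principal submatrices of $\hat\Sigma-\Sigma$ of order at most $2m$ have norm at most $1/(4M)$. Cutting $v$ into blocks of size $m$ in decreasing order of magnitude gives
$$|v^\top(\hat\Sigma-\Sigma)v|\le\frac1{4M}\big(\|v\|_2+\|v\|_1/\sqrt m\big)^2 .$$
This proves (7) when $\gamma_n\|v\|_1\le1$. Otherwise the right side of (7) is negative for large $C$.

### A.2 Upper Bounds

*Proof of Lemma 1.* The first claim follows from $\|u_i-u_0\|_2\le\varrho$.

Write $\gamma=\gamma_n$, and let $\mathbb E_i$ denote expectation given $x_1,\dots,x_{i-1}$. Put $m_i(a)=\mathbb E_iz_i(a)=a^\top(\xi-\Sigma u_i)$. Since $\Sigma\succeq I/M$,
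$$\sum_a\pi_i(a)m_i(a)=v_i^\top f'+v_i^\top f''-\varrho\frac{v_i^\top\Sigma v_i}{\|v_i\|_2}\le\tau .$$
Conditionally, $z_i(a)$ has bounded sub-exponential norm. As $\gamma$ is small,
$$\mathbb E_ie^{\gamma z_i(a)}\le1+\gamma m_i(a)+C\gamma^2,\qquad \mathbb E_ie^{\gamma\{m_i(a)-z_i(a)\}}\le e^{C\gamma^2}.$$

Let $\Phi_i=\sum_a\exp\{\gamma\sum_{l\le i}z_l(a)\}$. The first bound gives $\mathbb E_i\Phi_i\le\Phi_{i-1}(1+\gamma\tau+C\gamma^2)$. Hence $\mathbb E\Phi_n\le|\mathcal D|\exp(n\gamma\tau+Cn\gamma^2)$. Since $n\gamma^2=\log p$, Markov's inequality yields, w.h.p.,
$$\max_a\frac1n\sum_iz_i(a)\le\tau+C\gamma .$$
The second bound, Markov's inequality and a union bound give $\max_an^{-1}\sum_i\{m_i(a)-z_i(a)\}\le C\gamma$ w.h.p. Add the two inequalities and note that $n^{-1}\sum_im_i(a)=a^\top(\xi-\Sigma\bar u)$. ∎

**Lemma 2.** *Let $\hat b=\mathrm{Lasso}(b_0,R)$, where $\hat\Sigma$ comes from a regular sample and $\hat g$ is any vector with $\|\hat g-\Sigma\theta\|_\infty\lesssim\gamma_n$ w.h.p. Let $b^\circ$ be fixed, with $\|b^\circ\|_2\le R$ and $\|(b^\circ-b_0)_{S^c}\|_1\le H$ for a set $S$ of size at most $t$. Then w.h.p. $v=\hat b-b^\circ$ satisfies*
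$$\|v\|_2^2+\gamma_n\|v\|_1\lesssim t\gamma_n^2+H\gamma_n+\|b^\circ-\theta\|_2^2 .$$

*Proof.* Comparing the objective at $\hat b$ and $b^\circ$ gives
$$\tfrac12v^\top\hat\Sigma v\le v^\top(\hat g-\hat\Sigma b^\circ)+C_0\gamma_n\big(2\|v_S\|_1+2H-\|v\|_1\big).$$
By (6), $\hat g-\hat\Sigma b^\circ$ is within $C\gamma_n$ of $\Sigma(\theta-b^\circ)$ in supremum norm. Together with (7), this gives
$$\frac{\|v\|_2^2}{4M}+(C_0-C')\gamma_n\|v\|_1\le M\|v\|_2\|\theta-b^\circ\|_2+2C_0\gamma_n\big(\sqrt t\,\|v\|_2+H\big).$$
Take $C_0\ge C'+1$ and apply Young's inequality. ∎

**Lemma 3.** *In Algorithm 2, w.h.p. $\|\hat w-w^{\mathcal A}\|_1\lesssim s\lambda+h$, and $\beta-\hat\beta=e'+e''$ with*
$$\|e'\|_1\lesssim s\lambda,\quad\|e'\|_2\lesssim r_1,\qquad\|e''\|_1\lesssim\bar h,\quad\|e''\|_2\lesssim r_2 .$$

*Proof.* Say that a vector has type 1 if it obeys the bounds for $e'$, and type 2 if it obeys those for $e''$. All vectors below have bounded $\ell_2$ norm.

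Let $e=w^{\mathcal A}-\hat w$. Lemma 2 with $b^\circ=\theta=w^{\mathcal A}$, $t=s$ and $H=Mh$ gives
$$\|e\|_2^2+\lambda\|e\|_1\lesssim s\lambda^2+h\lambda .$$
This proves the first claim.

Consider the first case of Step 1, where $\bar h=h$. Then $e$ has type 1 if $h\le s\lambda$, and type 2 otherwise. Condition on $\hat w$, and apply Lemma 2 on the target with $b^\circ=\beta-e$, $t=0$ and $H=Mh$. For $v=\hat\beta-b^\circ$,
$$\|v\|_2^2+\lambda_0\|v\|_1\lesssim h\lambda_0+r_1^2 .$$
If $r_1^2\le h\lambda_0$, then $v$ has type 2. Otherwise it has type 1, because $r_1^2/\lambda_0\le s\lambda$. Since $\beta-\hat\beta=e-v$, the decomposition follows.

In the second case $\bar h=s\lambda_0$, and Lemma 2 with $b^\circ=\beta$ shows that the error has type 2. In the third case $\bar h=\sqrt s$ and $r_2=1$, so $\beta$ itself has type 2. ∎

*Proof of Theorem 1 and Remark 1.* We allow any unit vector $\xi$. Lemma 1 with $f''=\xi$ shows that $\tilde f=\xi-\bar\Sigma\tilde u$ satisfies $\|\tilde f\|_\infty\lesssim\lambda$. Moreover $\xi-\Sigma^{(0)}\tilde u$ is within $M\eta$ of $\tilde f$ in $\ell_2$ norm. A second application of Lemma 1 shows that $f=\xi-\Sigma^{(0)}\hat u$ satisfies
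$$\|f\|_\infty\lesssim\lambda_0,\qquad\|f-\tilde f\|_2\lesssim\eta .$$
Hence, for every vector $e$,
$$|f^\top e|\lesssim\min\{\lambda_0\|e\|_1,\ \lambda\|e\|_1+\eta\|e\|_2\}\le\lambda\|e\|_1+\min\{\lambda_0\|e\|_1,\ \eta\|e\|_2\}. \tag{8}$$
Applying (8) to $e'$ and $e''$ gives $|f^\top(\beta-\hat\beta)|\lesssim B$.

Given the earlier folds, $\hat\theta_T$ has variance $O(1/n_0)$. Likewise, $\hat\theta_A$ estimates $\xi^\top w^{\mathcal A}$ with variance $O(1/N)$ and bias $O(\lambda(s\lambda+h))$. By Chebyshev's inequality, each of
$$|\hat\theta_T-\xi^\top\beta|\lesssim\psi_T,\qquad|\hat\theta_A-\xi^\top\beta|\lesssim\psi_A+h\lambda+h\|\xi\|_\infty \tag{9}$$
holds with probability at least $1-\alpha/4$. Theorem 1 follows.

For Remark 1, $\xi=e_j$ and $\|f\|_\infty=o(1)$ force $\|\hat u\|_2\gtrsim1$. The summands in (4) then have conditional variance at least $\|\hat u\|_2^2/M^2$ and bounded fourth moments. Lyapunov's theorem and Slutsky's lemma apply. ∎

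### A.3 Minimax Lower Bounds

We use two elementary facts.

First, let $Q_0,Q_1$ be mixtures of laws in $\Theta$, with $\xi^\top\beta\le m$ under the first prior and $\xi^\top\beta\ge m+D$ under the second. An honest interval meets both half-lines with $Q_0$-probability at least $1-2\alpha-\mathrm{TV}(Q_0,Q_1)$. Thus
$$\mathbb E_{Q_0}|\mathrm{CI}|\ge D\{1-2\alpha-\mathrm{TV}(Q_0,Q_1)\}. \tag{10}$$

Second, to *shift* a study by $b$ means to add $x^\top b$ to each response. This adds $b$ to the regression vector and leaves the design unchanged. If $\|b\|_2\le1/10$, joint covariance eigenvalues in $[3/4,5/4]$ remain in $[1/2,2]$.

Fix $\varepsilon=(1-2\alpha)/10$.

**Lemma 4.** *Assume Condition 2, $2\le s\le p^{1/3}$ and $N\le n_{\mathcal A}\le2N$. Let $\xi\in\mathbb R^p$, and let $d$ have at most $2p/3$ nonzero entries. In each of the following cases there is a prior whose mixture $Q_1$ satisfies $\mathrm{TV}(Q_1,P_\circ)\le\varepsilon$.*

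*(a) If $\|d\|_2\le c\psi_A$, all studies in $\mathcal A\cup\{0\}$ have the same law.*

*(b) If $\|d\|_2\le c\psi_T$, the studies in $\mathcal A$ have a common law and $\|\Sigma^{(0)}-\bar\Sigma\|_2\le\eta$. Their contrast is $\vartheta d+z'$, where $\vartheta\in[0,1]$ is nonrandom and $\|z'\|_1\le h/8$.*

*In both cases $\beta=d+z$, with $\|z\|_0\le s/2$ and $\xi^\top z\ge0$. All studies are Gaussian, with joint covariance eigenvalues in $[3/4,5/4]$.*

*Proof.* Studies not mentioned below keep their law under $P_\circ$. For symmetric matrices of norm at most $1/4$, direct integration shows that the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ with respect to $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$.

*Parametric terms.* The covariance $I+de_{p+1}^\top+e_{p+1}d^\top$ has identity design and regression vector $d$. Giving it to $n$ observations yields $1+\chi^2=(1-\|d\|_2^2)^{-n}$. Applied to $\mathcal A\cup\{0\}$, this proves (a) for $\|d\|_2\le cN^{-1/2}$. Applied to the target alone, it proves (b) for $\|d\|_2\le cn_0^{-1/2}$.

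*Confounding terms.* Let $a=d/\|d\|_2$ and $1\le t\le s/2$. Choose a uniform random $t$-subset $T$ outside the support of $d$. Let $v$ be supported on $T$, with entries $\pm t^{-1/2}$ whose signs are fixed so that $\xi_iv_i\ge0$. For $\rho,g\in[0,1/8]$ define
$$\Gamma(\rho,g)=I_{p+1}+\zeta v^\top+v\zeta^\top,\qquad\zeta=-\rho a+g(1-\rho^2)e_{p+1}.$$
Its eigenvalues lie between $1-\|\zeta\|_2$ and $1+\|\zeta\|_2$. Its design covariance is $I-\rho(av^\top+va^\top)$, and its regression vector is $gv+g\rho a$.

Give the target $\Gamma(\rho_0,g_0)$ and the informative studies $\Gamma(\rho_1,g_1)$, where
$$\rho_0,g_0\le\tfrac18(1\wedge\sqrt t\lambda_0),\qquad\rho_1,g_1\le\tfrac18\sqrt t\lambda .$$
Then $\sum_kn_k\|\zeta_k\|_2^2\le t\log p/8$. Let $H=|T\cap T'|$ for two independent draws. The determinant formula gives
$$1+\chi^2(Q_1,P_\circ)=\mathbb E\prod_k\big(1-\|\zeta_k\|_2^2H/t\big)^{-n_k}\le\mathbb E\,p^{H/4}\le\exp(3t^2p^{-3/4})\to1 .$$
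The last inequality bounds the hypergeometric moment generating function by the binomial one.

Multiplying $\rho_0$ and $\rho_1$ by a common factor in $[0,1]$ makes $\beta=d+g_0v$ whenever $\|d\|_2\le g_0\rho_0$. The contrast is then $\{1-g_1\rho_1/(g_0\rho_0)\}d+(g_0-g_1)v$. It remains to choose the parameters.

For (a), take $t=\lfloor s/2\rfloor$ and all four parameters equal to $\sqrt t\lambda/8$. Then $g_0\rho_0\asymp r_1^2$.

For (b), take
$$\rho_1=\tfrac18\sqrt t\lambda,\qquad\rho_0=\tfrac18\min\{1,\sqrt t\lambda_0,\sqrt t\lambda+\eta\},$$
so that $0\le\rho_0-\rho_1\le\eta$. We use two choices of $(t,g_0,g_1)$.

1. Take $t=\lfloor s/2\rfloor$ and $g_0=g_1=\sqrt t\lambda/8$. Then $z'=0$ and $g_0\rho_0\gtrsim r_1^2+r_1(\eta\wedge\sqrt s\lambda_0)$.

2. Let $t_*=(\bar h/\lambda_0)\vee\bar h^2\le s$, and note that $1\wedge\sqrt{t_*}\lambda_0=r_2=\bar h/\sqrt{t_*}$. If $t_*\ge2$, take $t=\lfloor t_*/2\rfloor$, $g_0=(1\wedge\sqrt t\lambda_0)/8$ and $g_1=0$. Then $\|z'\|_1=\sqrt t\,g_0\le h/8$ and $g_0\rho_0\gtrsim\bar h\lambda+r_2(\eta\wedge r_2)$. If $t_*<2$, these two terms are $O(\lambda_0^2)=O(n_0^{-1/2})$ and need no construction.

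Using whichever construction has the largest radius proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma 4(a) with $d=c\psi_Ae_j$, and Lemma 4(b) with $d=(c\psi_T\wedge h/2)e_j$. Both priors are supported on $\Theta_{\mathcal A}$. Now use (10) with $Q_0=P_\circ$. ∎

## Appendix B. Proofs in Section 3

*Proof of Theorem 3.* Let the true law lie in $\Theta_{\mathcal A}$, with $\mathcal A\in\mathcal G$. Each step uses fresh folds, so we may condition on the preceding steps. Until the last line, all statements hold w.h.p.

*The selected estimator.* Put $e_G=\beta-\hat\beta_G$, so that $\|e_G\|_2\le4M$. By (6), the empirical loss of $\hat\beta_G$ minus that of $\beta$ equals $e_G^\top\Sigma^{(0)}e_G+O(\lambda_0\|e_G\|_2)$, uniformly in $G$. Comparing the minimizer with $\hat\beta_{\mathcal A}$ and using Lemma 3 gives
$$\|\hat\beta-\hat\beta_{\mathcal A}\|_2\lesssim r_1+r_2+\lambda_0. \tag{11}$$

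*The informative set passes.* Put $f_G=\xi-\Sigma^{(0)}u_G$. Every $u_G$ has norm at most $M$, whatever the data. For large $C_1$, Lemma 1 and (6) give, for all $G$ and $G'$,
$$f_{\mathcal A}\in\mathcal P+M\eta\mathbb B,\qquad\hat f_{G\mathcal A}-f_G\in\mathcal P+M\eta\mathbb B,\qquad|a_{GG'}^\top(\hat\Sigma^{(0)}-\Sigma^{(0)})u_G|\le C_1\lambda_0. \tag{12}$$
The first and third relations show that $\mathcal A$ passes.

*Every passing set is nearly balanced.* Let $G$ pass, and write $\hat f=\hat f_{G\mathcal A}$ and $a=a_{G\mathcal A}$. The projection of $\hat f$ maximizes $a^\top f$ over $f\in2\mathcal P$. By (12) and the passing inequality,
$$\mathrm{dist}(\hat f,2\mathcal P)=a^\top\hat f-2\sigma(a)\le a^\top f_G-\sigma(a)+M\eta\le2\nu .$$
Using (12) once more, $f_G\in3\mathcal P+3\nu\mathbb B$.

*The bias.* Lemma 1 therefore applies in Step 4, with $\tau=3C_1\lambda$. For $f=\xi-\Sigma^{(0)}\hat u$ it gives
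$$\|f\|_{\mathcal D}\lesssim\lambda_0,\qquad f\in3\mathcal P+C\nu\mathbb B .$$
So (8) holds with $\eta+\lambda_0$ in place of $\eta$. By Lemma 3,
$$|f^\top(\beta-\hat\beta_{\mathcal A})|\lesssim B+\lambda_0(r_1+r_2).$$
By the definition of $\mathcal D$ and (11),
$$|f^\top(\hat\beta_{\mathcal A}-\hat\beta)|\lesssim\lambda_0(r_1+r_2+\lambda_0).$$
Now $\lambda_0r_1\le\lambda_0^2+r_1^2$ and $\lambda_0^2\le n_0^{-1/2}$. The bias is thus $O(\psi_T+\lambda_0r_2)$. The conditional variance is $O(1/n_0)$, and Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 4.* Take $G,G'$ from Condition 3. Apply Lemma 4(b) with $\mathcal A=G'$. Since $\psi_T\lesssim1$, we may assume $\|d\|_2\le1/20$. Shift the studies in $G'$ by $\vartheta d$, under both $P_\circ$ and $Q_1$. We call the resulting pair *construction (c)*.

The shift does not change the total variation distance. Under the first law $\beta=0$, and the studies in $G$ have the same distribution as the target. Under the second, the contrast of $G'$ is reduced to $z'$. For $d=c\psi_Te_j$, the first law therefore lies in $\Theta_G$ and the second is a mixture over $\Theta_{G'}$. Inequality (10) gives the lower bound, and Theorem 3 gives the matching upper bound under (5). ∎

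## Appendix C. Proofs in Section 4

### C.1 Upper Bounds in Theorem 5

Let $\xi^\tau$ be $\xi$ with its entries clipped to $[-\tau,\tau]$. The dual of a maximum of two norms is the infimal convolution of their duals, so
$$J_\xi(a,b)=\min_{\tau\ge0}\{a\tau+b\|\xi-\xi^\tau\|_2\}.$$
We apply our estimators to loadings of any norm by rescaling.

*Known $\mathcal A$.* Let $\tau$ be optimal for $J_\xi(\bar h,\psi_T)$. Estimate $(\xi-\xi^\tau)^\top\beta$ by $\hat\theta_T$, with error $O(\psi_T\|\xi-\xi^\tau\|_2)$. If $\bar h\ge s\lambda$, plug in $\hat\beta$ for the remaining part $\xi^\tau$. By Lemma 3, this has error $O(\tau\bar h)$.

Otherwise $h=\bar h<s\lambda$. Let $\tau'$ be optimal for $J_\xi(s\lambda,\psi_A)$. Plug in $\hat\beta$ for $\xi^{\tau\wedge\tau'}$, with error $O(\tau's\lambda)$. Use $\hat\theta_A$ for $\xi^\tau-\xi^{\tau\wedge\tau'}$. By (9) and $h\lambda\le r_1^2$, its error is $O(\psi_A\|\xi-\xi^{\tau'}\|_2+h\tau)$. The errors sum to $O(\Psi(\xi))$.

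*Unknown $\mathcal A$.* Let $\check\beta_G$ keep the $s$ largest entries of $\hat\beta_G$. This at most doubles the $\ell_1$ error. For every pair $G,G'$, let $\varsigma=\mathrm{sign}(\check\beta_G-\check\beta_{G'})$, and estimate $\varsigma^\top\beta$ by $\hat\theta_\varsigma$ from Algorithm 3. Using (6) in place of Chebyshev's inequality, w.h.p. all these errors are $O(\sqrt s(\psi_T+\lambda_0))$.

Let $\check\beta$ be the candidate minimizing $\max_\varsigma|\varsigma^\top\check\beta_G-\hat\theta_\varsigma|$. Then
$$\|\check\beta-\check\beta_{\mathcal A}\|_1\le2\max_\varsigma|\varsigma^\top\check\beta_{\mathcal A}-\hat\theta_\varsigma|\lesssim s\lambda+\bar h+\sqrt s(\psi_T+\lambda_0).$$
Plug in $\check\beta$ for $\xi^\tau$, use Algorithm 3 for $\xi-\xi^\tau$, and optimize $\tau$. Since $\lambda_0\le\sqrt{\log p}\,\psi_T$, the error is $O(\sqrt{\log p}\,\Psi'(\xi))$. ∎

### C.2 Lower Bounds in Theorem 5

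Lemma 4 can hide a dense vector $d$, but $\beta$ must be sparse. We will cancel most entries of $d$ by a random shift that cannot be distinguished from a sparse one. We prove the lower bound $J_\xi(a,b)/\log p$ in three cases.

| Space | $(a,b)$ | Construction | Shifted studies $\mathcal S$ |
|---|---|---|---|
| $\Theta_{\mathcal A}$ | $(s\lambda,\psi_A)$ | Lemma 4(a) | $\mathcal A\cup\{0\}$ |
| $\Theta_{\mathcal A}$ | $(\bar h,\psi_T)$ | Lemma 4(b) | $\{0\}$ |
| $\Theta_{\mathcal G}$ | $(s\lambda,\psi_T)$ | (c) | $G\cup G'\cup\{0\}$ |

Let $n$ be the total sample size of $\mathcal S$. In each case $a\le3s\gamma_n$, $a\gamma_n\le1$ and $b\ge n^{-1/2}$. Put $\ell=1/(4\sqrt{n\log p})$.

*Step 1: the direction.* Take a maximizer for $J_\xi(a,b)$. Restrict it to the better of two halves of the coordinates, and multiply by $c'/\log p$, with $c'$ small. The resulting $d$ satisfies $\xi_id_i\ge0$ and
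$$\|d\|_1\le\frac{c'a}{\log p},\qquad\|d\|_2\le c'b,\qquad D:=\xi^\top d\ge\frac{c'J_\xi(a,b)}{2\log p}.$$

Suppose $D\le C_*\ell\|\xi\|_\infty$, where $C_*$ is a large constant. Apply the construction instead to $c(a\wedge n^{-1/2})\,\mathrm{sign}(\xi_i)e_i$, where $|\xi_i|=\|\xi\|_\infty$. By (10), the length is at least of order $\|\xi\|_\infty(a\wedge n^{-1/2})\gtrsim D$. We may therefore assume $D>C_*\ell\|\xi\|_\infty$.

*Step 2: two random shifts.* Fix an even Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$. Put $\kappa_\ell(x)=\kappa(x/\ell)/\ell$. For $0<|d_i|\le\ell$, let
$$F_i(x)=\kappa_\ell(x)-\kappa_\ell(x+d_i),\qquad m_i=\int F_i^+=\int F_i^- .$$
Write $\Delta_x$ for the point mass at $x$. Let $U^0,U^1$ have independent coordinates with
$$U_i^0\sim\frac{\Delta_0+F_i^-(x)\,dx}{1+m_i},\qquad U_i^1\sim\frac{\Delta_{-d_i}+F_i^+(x)\,dx}{1+m_i}.$$
For all other $i$, set $U_i^0=U_i^1=0$. The two laws of coordinate $i$ differ by
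$$(1+m_i)^{-1}(\Delta_0-\Delta_{-d_i})*(\Delta_0-\kappa_\ell). \tag{13}$$
In particular, $\mathbb EU^0=\mathbb EU^1$.

Writing $F_i$ as an integral of $\kappa_\ell'$ gives $\int|x|^r|F_i|\lesssim|d_i|\ell^{r-1}$ for $r=0,1,2$. At most $\|d\|_1/\ell$ entries of $d$ exceed $\ell$ in magnitude. Hence, for $U\in\{U^0,U^1\}$,
$$\mathbb E\|U^0\|_0+\mathbb E\|U^1+d\|_0\lesssim\|d\|_1/\ell\lesssim c's,\qquad\mathbb E\|U\|_1\lesssim c'a,$$
$$\mathbb E\|U\|_2^2\lesssim\ell\|d\|_1\lesssim c',\qquad\mathrm{Var}(\xi^\top U)\lesssim\ell\|\xi\|_\infty D\le D^2/C_* .$$

Shift the studies in $\mathcal S$ by $U^0$ in the first law of the construction, and by $U^1$ in the second. The target coefficients become $U^0$ and $U^1+d+z$.

For small $c'$ and large $C_*$, Markov's inequality shows that, with probability at least $1-\varepsilon$, each prior lies in the parameter space and satisfies $|\xi^\top U-\mathbb E\xi^\top U|\le D/4$. On these events the values of $\xi^\top\beta$ are separated by $D/2$. Conditioning on them changes each mixture by at most $\varepsilon$ in total variation.

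*Step 3: the shifts are indistinguishable.* By Lemma 4 and data processing, it remains to compare $y=XU^0+\epsilon$ with $y=XU^1+\epsilon$, where $X$ and $\epsilon$ are standard Gaussian with $n$ rows. W.h.p. all columns satisfy $\|X_i\|_2^2\le2n$. Condition on such an $X$, and exchange the coordinate laws one at a time.

Given the other coordinates, a sufficient statistic for $U_i$ is $U_i+N(0,\|X_i\|_2^{-2})$. By (13), each exchange costs at most $\|\phi-\kappa_\ell*\phi\|_1$ in total variation, where $\phi$ is the density of $N(0,1/(2n))$.

Rescale $\phi$ to unit variance. The function $F=\phi-\kappa_\ell*\phi$ then has Fourier transform
$$\hat F(u)=e^{-u^2/2}\{1-\hat\kappa(u/\omega)\},\qquad\omega^2=8\log p,$$
which vanishes for $|u|\le\omega$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\|F\|_1\lesssim\|\hat F\|_2+\|\hat F'\|_2\lesssim e^{-\omega^2/4}=p^{-2}.$$
The $p$ exchanges cost $o(1)$ in total. Inequality (10) now proves all three cases.

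*Step 4: conclusion.* The first two cases give $\Psi(\xi)/\log p$. The second also applies to $\Theta_G\subseteq\Theta_{\mathcal G}$.

Finally, use construction (c) directly, with $d$ of norm $c\psi_T$ proportional to the restriction of $\xi$ to its $\lfloor s/2\rfloor$ largest entries in magnitude. This gives $\mathcal L(\Theta_{\mathcal G},\xi)\gtrsim J_\xi(\sqrt s\psi_T,\psi_T)$, because $J_\xi(\sqrt s,1)$ is at most twice the $\ell_2$ norm of the $s$ largest entries of $\xi$. The map $a\mapsto J_\xi(a,b)$ is concave and vanishes at zero, so it is subadditive. This yields $\Psi'(\xi)/\log p$. ∎

### C.3 Proof of Theorem 6

*Upper bound.* For $q>0$ we have $\|\delta^{(k)}\|_1\le h$, so $\hat\theta_A$ still has error $O(\psi_A+h)$. To attain $\psi_{T,q}$, it suffices to establish the decomposition in Lemma 3 with $h_q$ in place of $h$. Only the case $h_q<s\lambda_0\wedge\sqrt s$ needs a change.

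Each $\delta^{(k)}$ has at most $h_q/\lambda_0\le s$ entries above $\lambda_0$ in magnitude, and its other entries have $\ell_1$ norm at most $h_q$. Relabel so that $1\in\mathcal A$. Take $\lfloor n_0/5\rfloor$ rows from fold 4 of each informative study, and apply Lemma 2 with $\hat g=\hat g^{(k)}-\hat g^{(1)}$, $b_0=0$ and $R=2M$. This is the moment estimator of a contrast in Li, Cai and Li (2022). W.h.p. it gives vectors $\hat d_k$ with
$$\|\hat d_k-(w^{(k)}-w^{(1)})\|_1\lesssim h_q\quad\text{for all }k\in\mathcal A.$$

Shift fold 1 of study $k$ by $-\hat d_k$. The pooled sample remains regular. Its regression vector has $\ell_2$ norm at most $3M$ and is within $O(h_q)$ of $\beta-\delta^{(1)}$ in $\ell_1$ norm. Run Step 1 with radii $3M$ and $7M$. In the proof of Lemma 3, use $(t,H)=(2s,Ch_q)$ for the pooled fit and $(t,H)=(h_q/\lambda_0,Ch_q)$ for the target fit. Both displayed inequalities there then hold with $h_q$ in place of $h$, as required.

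*Lower bound.* Lemma 4(a) gives $\psi_A$. Apply Lemma 4(b) with $h_q$ in place of $h$. Since $h_q\lambda_0\le1$, its proof produces a vector $z'$ with at most $h_q/(2\lambda_0)$ nonzero entries, each at most $\lambda_0$ in magnitude.

For $q>0$ this gives $\|z'\|_q^q\le h^q/2$, and we take $d=(c\psi_{T,q}\wedge2^{-1/q}h)e_j$. For $q=0$ we take $d=c\psi_{T,0}e_j$, and the contrast has at most $1+\lfloor h/2\rfloor\le h$ nonzero entries. In both cases the prior is supported on $\Theta^q_{\mathcal A}$, and (10) completes the proof. ∎
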